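\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\Pf}{\mathbb{P}^{*}}
\newcommand{\Phiint}{\Phi_{\mathrm{int}}}
\newcommand{\Phiobs}{\Phi_{\mathrm{obs}}}

\title{On Coarsening at Random in Causal Survival Analysis:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we revisit the theorem of \citet{BES} that characterizes coarsening at random (CAR) and sequential CAR for potential failure times subject to treatment selection and right censoring. The original proof establishes necessity and sufficiency separately, through a series of conditional density calculations. We replace these calculations with one short chain of equivalences. Given the full data, each treatment arm admits only one uncensored observation, so the requirement that CAR places on this observation can be exchanged for a requirement on the total probability of the arm. The argument needs no continuity or positivity assumptions. It also shows that one of the three conditions characterizing CAR is redundant, and that CAR implies sequential CAR in this problem.
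\end{abstract}

\section{Introduction}

Studies that compare treatments by their effect on a failure time lose information in two ways. Each individual receives only one treatment, and follow-up may end before failure occurs. Coarsening at random (CAR) is the standard condition under which such losses can be ignored in likelihood inference. It was introduced by \citet{HR} and extended to general sample spaces by \citet{JK} and \citet{GLR}.

Our subject is the main result of \citet[Theorem 1]{BES}, which expresses CAR and sequential CAR for this problem as conditional independence statements. Theirs is the only proof of the result known to us. We give a shorter, self-contained proof of both characterizations, valid for arbitrary failure and censoring distributions, including those that produce ties. Section \ref{sec:notation} fixes notation, Section \ref{sec:main} states the theorem and discusses earlier work, and Appendix \ref{app:proof} contains the proof.

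\section{Notation: Full, Coarsening and Observed Variables}
\label{sec:notation}

The full data are a covariate vector $L$ and a pair of potential failure times $T^*=(T_0^*,T_1^*)\in[0,\infty)^2$. The letters $s=(s_0,s_1)$ and $t=(t_0,t_1)$ denote values of this pair. The coarsening variables are a treatment $A\in\{0,1\}$ and potential censoring times $C_0^*,C_1^*\in[0,\infty]$. With $\wedge$ denoting the minimum, the observed data mapping is
\[
\Phi(L,T^*;A,C_0^*,C_1^*)=\bigl(L,\ A,\ \Delta=I\{T_A^*\le C_A^*\},\ X=T_A^*\wedge C_A^*\bigr).
\]
It is the composition of a treatment stage and a censoring stage,
\[
\Phiint(L,T^*;A)=(L,A,T_A^*),
\qquad
\Phiobs(L,A,T_A^*;C_A^*)=(L,A,\Delta,X).
\]

Let $\Pf$ be the joint law of the full and coarsening variables. Fix any versions of the regular conditional distributions
\begin{align*}
p_a(l,t)&=\Pf\{A=a\mid L=l,\ T^*=t\},\\
G_a(\cdot\mid l,t)&=\Pf\{C_a^*\in\cdot\mid A=a,\ L=l,\ T^*=t\},\\
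\bar G_a(\cdot\mid l,u)&=\Pf\{C_a^*\in\cdot\mid A=a,\ L=l,\ T_a^*=u\}.
\end{align*}
For each of the three mappings, these determine the law of the output given the input, that is, given the variables before the semicolon. A stratum $(l,a)$ with $p_a(l,\cdot)\equiv0$ never occurs. Such strata are omitted from the inputs of $\Phiobs$ and from statements that condition on $A=a$. Two measures \emph{agree on} a set if they give the same mass to each of its measurable subsets.

\section{Coarsening of the Potential Failure Times}
\label{sec:main}

Call an observation \emph{compatible} with an input if some value of the coarsening variables produces it from that input. A mapping satisfies \emph{CAR} if, for every two inputs, the two conditional laws of the output agree on the set of observations compatible with both \citep{GLR,LR}. \emph{Sequential CAR} means that $\Phiint$ and $\Phiobs$ each satisfy CAR \citep{GR,BES}.

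\subsection{The characterization of CAR and sequential CAR}

\begin{thm}[\citealp{BES}]
\label{thm:main}
The mapping $\Phi$ satisfies CAR if and only if, for $a=0,1$,
\begin{align}
&(T_0^*,T_1^*)\ind A\mid L, \label{c1}\\
&(T_0^*,T_1^*)\ind C_a^*\mid A=a,L\ \text{ on } C_a^*<T_a^*, \label{c2}\\
&T_{1-a}^*\ind I\{T_a^*\le C_a^*\}\mid A=a,L,T_a^*. \label{c3}
\end{align}
Sequential CAR holds if and only if \eqref{c1} holds and, for $a=0,1$,
\begin{equation}
T_a^*\ind C_a^*\mid A=a,L\ \text{ on } C_a^*<T_a^*. \label{c4}
\end{equation}
\end{thm}

The four conditions have the meanings they carry in the original proof. Written with measures, they say that for all values of the arguments:
\begin{itemize}
\item[\eqref{c1}] $p_a(l,t)$ does not depend on $t$;
\item[\eqref{c2}] $G_a(\cdot\mid l,s)$ and $G_a(\cdot\mid l,t)$ agree on $[0,s_a\wedge t_a)$;
\item[\eqref{c3}] $G_a([t_a,\infty]\mid l,t)$ does not depend on $t_{1-a}$;
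\item[\eqref{c4}] $\bar G_a(\cdot\mid l,u)$ and $\bar G_a(\cdot\mid l,v)$ agree on $[0,u\wedge v)$.
\end{itemize}
The theorem is proved in Appendix \ref{app:proof}. Appendix \ref{app:versions} explains why the same proof covers the formulations in terms of densities and of almost sure equalities. The following consequences are not stated by \citet{BES}; see Appendix \ref{app:cor}.

\begin{cor}
\label{cor:main}
Conditions \eqref{c1} and \eqref{c2} alone characterize CAR. Moreover, CAR implies sequential CAR, with $\bar G_a$ the version obtained by averaging $G_a$ over $T_{1-a}^*$. The converse implication is false.
\end{cor}

\subsection{Relation to earlier work}

\citet{BES} begin by factoring the conditional density of the observed data. They derive \eqref{c1}, \eqref{c2} and \eqref{c3} from CAR by three separate calculations, and prove the converse by rebuilding the density for $\Delta=0$ and for $\Delta=1$. For sequential CAR, they represent each stage as a degenerate instance of $\Phi$ and simplify the six conditions that result.

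The proof given here never analyzes the density of an uncensored observation. If two finite measures agree away from one point, they agree at that point exactly when their total masses are equal. Applied within an arm, this turns CAR into one condition on treatment and one on censored observations. The step is reversible, so no converse argument is needed, and \eqref{c3} plays no part in it. The condition on treatment is itself CAR for $\Phiint$, so the sequential statement needs no further calculation.

The ingredients have precedents. Our description of compatible observations is equivalent to Lemma 3 of \citet{BES}, and the use of $p_0+p_1=1$ to obtain \eqref{c1} comes from their proof. Writing the probability of an uncensored observation as a complement is routine under monotone coarsening \citep{Tsiatis}; \citet{BES} do so in proving their identification result (their Theorem 2). CAR for right censoring alone is treated by \citet{HR} and \citet{JK}, and its relation to randomized treatment by \citet{RRS} and \citet{LR}. More recently, \citet{MLR} give sufficient conditions for CAR for multistate processes with a baseline exposure and censoring. What is added here is the use of total mass to reduce CAR at the outset, which removes the separate calculations listed above.

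Corollary \ref{cor:main} also changes one comparison in \citet[Section 3.1]{BES}. As reported there, \citet{CT} assume \eqref{c1} and $(T_0^*,T_1^*)\ind C\mid A,L$. With $C=C_A^*$, these assumptions are described as giving sequential CAR but not CAR. However, they allow $G_a(\cdot\mid l,t)$ to be chosen free of $t$. Hence \eqref{c2} holds, and so does CAR.

\begin{remark}
As in the original proof, CAR compares all pairs of inputs, including those outside the support of the full data. This is the strong form of CAR in \citet{Jaeger}, and the theorem requires it. For example, take $L$ constant, no censoring, $T_0^*=T_1^*$ uniform on $\{1,2\}$, and $\Pf\{A=1\mid T^*=(j,j)\}=j/3$. Both support points give probability zero to the observations they share, yet \eqref{c1} fails.
\end{remark}

\section{Discussion}

In this problem, CAR restricts only the treatment probabilities and the law of censoring strictly before failure. The probability of observing a failure is then determined. CAR and sequential CAR place the same restriction on treatment. They differ only in that sequential CAR allows censoring before failure in arm $a$ to depend on the other potential failure time $T_{1-a}^*$, provided that \eqref{c4} holds once this time is averaged out.

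\appendix
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\section{CAR and Sequential CAR: Proof of Theorem \ref{thm:main}}
\label{app:proof}

\begin{proof}
Inputs with different values of $L$ share no compatible observation, so we fix $L=l$ and drop it from the notation.

In arm $a$, the observations compatible with $t$ are the censorings at times $x\in[0,t_a)$, which carry the measure $p_a(t)G_a(\mathrm dx\mid t)$, and a single further point, failure at $t_a$. Their total mass is $p_a(t)$. Two inputs $s$ and $t$ share the censorings in $[0,s_a\wedge t_a)$, and they share the failure point exactly when $s_a=t_a$. In that case, once their laws agree on the censorings, they agree at the one remaining point if and only if the total masses are equal. Thus CAR holds if and only if, for all $a,s,t$,
\begin{align}
p_a(s)&=p_a(t) &&\text{whenever } s_a=t_a, \label{eq:arm}\\
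p_a(s)\,G_a(\cdot\mid s)&=p_a(t)\,G_a(\cdot\mid t) &&\text{on } [0,s_a\wedge t_a). \label{eq:cens}
\end{align}
Condition \eqref{eq:arm} says that $p_1$ does not depend on $t_0$ and that $p_0=1-p_1$ does not depend on $t_1$. Equivalently, both are constant, which is \eqref{c1}. Given \eqref{c1}, cancelling the constant $p_a$ shows that \eqref{eq:cens} is equivalent to \eqref{c2}; if $p_a=0$, neither imposes a restriction. Hence CAR is equivalent to \eqref{c1} and \eqref{c2}. Condition \eqref{c3} follows from \eqref{c2} with $s_a=t_a$, because $G_a([t_a,\infty]\mid t)=1-G_a([0,t_a)\mid t)$.

For $\Phiint$, the only observation in arm $a$ compatible with $t$ is $(a,t_a)$, and it has mass $p_a(t)$. So CAR for $\Phiint$ is \eqref{eq:arm}, that is, \eqref{c1}. For $\Phiobs$, distinct inputs $(a,u)$ and $(b,v)$ share observations only if $a=b$, and then they share exactly the censorings in $[0,u\wedge v)$. There their laws are $\bar G_a(\cdot\mid u)$ and $\bar G_a(\cdot\mid v)$, so CAR for $\Phiobs$ is \eqref{c4}.
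\end{proof}

\section{Proof of Corollary \ref{cor:main}}
\label{app:cor}

\begin{proof}
The first assertion was obtained above. For the second, $\bar G_a(\cdot\mid l,u)$ is an average of measures $G_a(\cdot\mid l,s)$ with $s_a=u$, and $\bar G_a(\cdot\mid l,v)$ is an average of measures $G_a(\cdot\mid l,t)$ with $t_a=v$. Under \eqref{c2}, all of these measures agree on $[0,u\wedge v)$, which gives \eqref{c4}.

To see that the converse fails, let $L$ be constant and let $A,T_0^*,T_1^*$ be independent, with $A$ uniform on $\{0,1\}$ and each $T_a^*$ uniform on $\{1,2,3\}$. Put $C_a^*=T_{1-a}^*$. Then \eqref{c1} and \eqref{c4} hold. But $G_1(\cdot\mid l,(1,3))$ and $G_1(\cdot\mid l,(2,3))$ are the point masses at $1$ and $2$. These differ on $[0,3)$, so \eqref{c2} fails.
\end{proof}

\section{On Densities and Null Sets}
\label{app:versions}

\citet{BES} write CAR and \eqref{c1}--\eqref{c4} as pointwise equalities of conditional densities, the density at the failure point being its mass. To obtain the theorem in that form, read ``agree on a set'' throughout as ``have equal densities at every point of the set.'' Equal densities give equal masses, so Appendix \ref{app:proof} applies without change.

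One may instead ask that CAR and each condition hold for \emph{some} choice of versions. For \eqref{c1} and \eqref{c3}, this is ordinary almost sure conditional independence. The theorem in this form follows from the one proved for every fixed choice, by two observations.

First, versions witnessing the separate conditions can be combined. Condition \eqref{c1} concerns only $p_a$, condition \eqref{c2} and its consequence \eqref{c3} only $G_a$, and \eqref{c4} only $\bar G_a$. In strata where $\Pf\{A=a\mid L=l\}=0$, both $G_a$ and $\bar G_a$ may be set to the point mass at $\infty$.

Second, any version of the law of the observed data given the full data that is concentrated on compatible observations arises from some $p_a$ and $G_a$. Indeed, it differs from the version in Section \ref{sec:notation} only on a null set of inputs. On that set, redefine the conditional law of $(A,C_A^*)$ to be the law that the given version assigns to $(A,X)$. Setting the censoring time equal to $X$ reproduces each compatible observation, so this recovers the given version. The same construction applies to each of the two stages.

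\end{document}
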